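# Solving (most) of a stable set of quadratic equalities is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the complexity of phase retrieval when the measurement matrix is well conditioned. If the matrix has stability constant $\lambda$ and the data have relative error $\varepsilon$, then every minimizer of the robust phase retrieval objective recovers the signal to accuracy $2\varepsilon/\lambda$. We show that efficient algorithms cannot approach this guarantee. For every $\gamma>0$ and every sufficiently small constant $\lambda$, it is NP-hard, under randomized reductions, to find a vector having correlation $\gamma$ with the signal, even when $\varepsilon\le\lambda^{2-\gamma}$. The hard instances have $O(n)$ nearly isotropic measurements, are stable for all pairs of signals, and satisfy a $1-\gamma$ fraction of their equalities exactly. The result holds for real and complex signals, and we prove an analogue for amplitude measurements.

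## 1 Introduction

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. We are given $A\in\mathbb F^{m\times n}$ and $b\in\mathbb R^m_+$, and we seek a signal $x_\star$ for which $b\approx|Ax_\star|^2$. Duchi and Ruan [8] approach this problem through the objective

$$f(x)=\frac1m\big\||Ax|^2-b\big\|_1 .$$

Their analysis uses two properties of the matrix. One is an operator norm bound, which we normalize to $\frac1mA^*A\preceq I$. The other is *$\lambda$-stability*:

$$\frac1m\big\||Ax|^2-|Ay|^2\big\|_1\ge\lambda\,\|xx^*-yy^*\|_*\qquad\text{for all }x,y\in\mathbb F^n. \tag{1}$$

For real vectors, the nuclear norm on the right equals $\|x-y\|\,\|x+y\|$. Stability settles the statistical question. If $f(x_\star)\le\varepsilon\|x_\star\|^2$, then by the triangle inequality every minimizer $\hat x$ of $f$ satisfies

$$\|\hat x\hat x^*-x_\star x_\star^*\|_*\le\frac{2\varepsilon}{\lambda}\|x_\star\|^2. \tag{2}$$

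To compute a minimizer, Duchi and Ruan need a third ingredient, an initial point near the signal. They construct it under further assumptions on the distribution of the rows. It is natural to ask whether good conditioning alone makes the problem tractable, perhaps by a better initialization or a stronger relaxation.

We show that it does not, unless $\mathrm{NP}=\mathrm{RP}$. Fix $\gamma>0$ and a small constant $\lambda$, independent of the dimension. We construct $\lambda$-stable problems with $\varepsilon\le\lambda^{2-\gamma}$. By (2), the data determine the signal to relative accuracy $2\lambda^{1-\gamma}$. Nevertheless, finding any vector having correlation $\gamma$ with the signal is NP-hard (Theorem 1).

The exponent $2$ also appears in the local theory. For a unit signal and noisy data, the argument of [8] bounds the distances $d_k$ from the prox-linear iterates to the signal by $\lambda d_{k+1}\le2d_k^2+2\varepsilon$. This recursion is useful when $\varepsilon\lesssim\lambda^2$; see also [5]. Our lower bound covers essentially the whole range $\lambda^2\ll\varepsilon\ll\lambda$ between the local and the statistical guarantees.

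Our reduction does not reach $\varepsilon\ll\lambda^2$, and in particular we make no claim about exact data. The errors in our instances are worst-case rather than random.

### 1.1 Related work and lower bounds for phase retrieval

Eldar and Mendelson [9] prove (1) for subgaussian measurements, and Duchi and Ruan prove it under small-ball conditions. Recent work determines the best possible condition numbers for intensities [19], amplitudes [25] and low-rank positive semidefinite matrices [21]. For Gaussian measurements, PhaseLift attains (2) up to a constant [4] and tolerates outliers [14, 15]. These algorithmic results use properties of the random matrix beyond (1).

Phase retrieval and mixed linear regression are known to be NP-hard without a conditioning assumption [10, 26]. The subset-sum reductions in those papers give no uniform stability. Ghosh et al. [12] prove sum-of-squares lower bounds for the equations $\langle a_i,x\rangle^2=1$ with random $a_i$. This is evidence that well-conditioned problems can be hard, but it concerns one family of algorithms. We know of no earlier NP-hardness result in which the condition number is constant and (2) guarantees accurate recovery.

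Several of our tools are standard. We use probabilistically checkable proofs (PCPs) of proximity [1, 6, 7], moment variables in the style of Sherali and Adams [20], and random Euclidean sections of $\ell_1$ [16]. Random sign combinations of a one-hot vector appear in the hardness proof of Briët, Regev and Saket [2]. The fact that sign measurements confuse coordinate vectors is familiar in phase retrieval [17]. PCPs have also been used to prove hardness of stable instances of clustering and satisfiability [11, 18].

### 1.2 Our contributions and outline

A reduction must write down $b$ without knowing $x_\star$. It can do so for measurements that depend on a few Boolean variables, but such measurements are not stable. Dense random measurements are stable, but the reduction does not know their values. Adding them with weight $\lambda$ and reporting zero gives stability of order $\lambda$ and error of order $\lambda$, at which point (2) says nothing.

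We resolve this by storing the unknown values in the signal itself. The signal consists of levels of geometrically decreasing weight. Each level contains a unary encoding of a dense random sketch of the previous level, together with a PCP showing that the encoding is correct. Linear constraints tie the encoding to the sketch. Any discrepancy at one level therefore spreads across the next, where local measurements detect it. Only the last and lightest level needs dense measurements.

In Section 2 we prove a deterministic result on measurements built from Boolean constraints. In Section 3 we assemble the levels and prove the main theorem. Section 4 treats amplitude measurements. The appendix proves two elementary lemmas.

**Notation.** We write $c,C$ for positive numerical constants whose values may change, with subscripts indicating other dependence. The symbol $\operatorname{avg}$ denotes a uniform average. We set $\Gamma=\{\pm1\}$ if $\mathbb F=\mathbb R$ and $\Gamma=\{\pm1,\pm\mathrm i\}$ if $\mathbb F=\mathbb C$. Boolean variables take values in $\{\pm1\}$. Adjoints and Frobenius norms refer to the inner product of the space in question. The correlation of nonzero vectors $x,y$ is $|\langle x,y\rangle|/(\|x\|\|y\|)$.

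## 2 From Boolean constraints to quadratic equalities

We use the PCP theorem in the following form.

**Lemma 1** (PCPs of proximity [1, 6, 7]). *There are numerical constants $q\ge2$ and $c>0$ and a polynomial-time algorithm with the following property. Given a Boolean circuit $\Phi$, it outputs a list of constraints on the inputs of $\Phi$ and on auxiliary variables, each involving at most $q$ variables, such that:*

1. *Every accepted input extends, in deterministic polynomial time, to an assignment satisfying all the constraints.*
2. *If the input part of an assignment is at relative Hamming distance $\delta$ from the accepted inputs, then the assignment violates at least a $c\delta$ fraction of the constraints. Here $\delta=1$ if no input is accepted.*

Suppose at least half of the inputs of $\Phi$ are designated. For each designated input we introduce a fresh copy, called a *data variable*, and a constraint that the two are equal. We repeat constraints so that these equalities occur equally often and make up half of the list. We call the result the *system* of $\Phi$. Its variables are denoted $z_k$, and $\mathcal D$ indexes the data variables.

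If $\Phi$ accepts at most one input, Lemma 1 implies the following condition.

**Condition 1.** *For every $\tau\ge0$, any two assignments that each violate at most a $\tau$ fraction of the constraints differ on at most a $C\tau$ fraction of $\mathcal D$.*

### 2.1 Local measurements

A *block* is a triple $B=(k,k',P)$, where $k,k'\in\mathcal D$ and $P$ is a constraint. A random block has independent, uniform entries. Let $T_B$ consist of $k$, $k'$ and the variables of $P$, so that $|T_B|\le q+2$. We call $\sigma\in\{\pm1\}^{T_B}$ *valid* if it satisfies $P$.

Let $H$ be the space of vectors $u$ with one coordinate $u(z^S)\in\mathbb F$ for each monomial $z^S=\prod_{k\in S}z_k$ such that $S\subset T_B$ for some $B$. We extend $u$ linearly to polynomials. For each block, define

$$u_B(\sigma)=u\Big(\prod_{k\in T_B}\frac{1+\sigma_kz_k}{2}\Big),\qquad\sigma\in\{\pm1\}^{T_B}.$$

Then $u(p)=\sum_\sigma p(\sigma)u_B(\sigma)$ for every multilinear polynomial $p$ in the variables of $T_B$. We give $H$ the Euclidean norm

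$$|u|^2=\mathbb E_B\|u_B\|^2=\sum_S\omega_S|u(z^S)|^2,\qquad \omega_S=\mathbb E_B\big[2^{-|T_B|}\mathbf 1\{S\subset T_B\}\big].$$

A data variable occurs in no constraint other than its own equality, so

$$c/|\mathcal D|\le\omega_{\{k\}}\le C/|\mathcal D|\qquad\text{for }k\in\mathcal D. \tag{3}$$

A *local measurement* is the random linear functional

$$a(u)=\sum_\sigma\xi_\sigma u_B(\sigma).$$

Here $B$ is a random block. Given $B$, the $\xi_\sigma$ are independent, uniform on $\Gamma$ for valid $\sigma$ and uniform on $\Gamma\cup\{0\}$ otherwise. This distribution is uniform on a list of polynomial length, and

$$\tfrac23|u|^2\le\mathbb E|a(u)|^2\le|u|^2 .$$

If $u$ is evaluation at an assignment satisfying all the constraints, then each $u_B$ is a coordinate vector $e_\sigma$ with $\sigma$ valid. In that case $|u|=1$ and $|a(u)|=1$ always. Thus we know the magnitudes of the measurements without knowing the assignment.

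The next lemma identifies the pairs that a single block can confuse. We prove it in Appendix A.1.

**Lemma 2.** *Fix a block and let $v,v'$ be vectors indexed by its assignments. Distances below are in Frobenius norm.*

1. *Let $D=vv^*-v'v'^*$. If $\mathbb E|\xi^*D\xi|\le\delta$, then $D$ is within $C\delta$ of either $0$ or a matrix $t(e_\sigma e_\sigma^*-e_{\sigma'}e_{\sigma'}^*)$, where $t\in\mathbb R$ and $\sigma,\sigma'$ are valid.*
2. *If $\mathbb E\big||\xi^*v|^2-1\big|\le\delta\le c$, then $vv^*$ is within $C\delta$ of $e_\sigma e_\sigma^*$ for a valid $\sigma$.*

For $x,y\in H$ and $\Delta=xx^*-yy^*$, write

$$\Delta(p,p')=x(p)\overline{x(p')}-y(p)\overline{y(p')}.$$

The main result of this section says that local measurements detect $\Delta$ whenever it is spread over the data variables.

**Proposition 1.** *Let Condition 1 hold and let $0<\theta\le1$. If $\|\Delta\|_F\le1$ and $\operatorname{avg}_{k,k'\in\mathcal D}|\Delta(z_k,z_{k'})|\ge\theta$, then*

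$$\mathbb E\big||a(x)|^2-|a(y)|^2\big|\ge c\,\theta^5 .$$

Neither $x$ nor $y$ is assumed to resemble a Boolean assignment. This is what will give stability for all pairs of signals.

### 2.2 Proof of Proposition 1

Suppose the expectation is at most $\eta^4\theta^5$, where $\eta$ is a small numerical constant. We construct two assignments that contradict Condition 1.

Call a pair $(k,k')\in\mathcal D^2$ *large* if $|\Delta(z_k,z_{k'})|\ge\theta/2$. By (3), $\operatorname{avg}|\Delta(z_k,z_{k'})|^2\le C$. The Cauchy–Schwarz inequality then shows that at least a $c_1\theta^2$ fraction of pairs are large, for a numerical $c_1>0$.

Call a block *good* if $\mathbb E\big[\,||a(x)|^2-|a(y)|^2|\mid B\big]\le\eta^2\theta$. By Markov's inequality, at most an $\eta^2\theta^4$ fraction of blocks are not good. Call a pair *typical* if $(k,k',P)$ is good for all but an $\eta\theta^2$ fraction of the constraints $P$. At most an $\eta\theta^2$ fraction of pairs are not typical. For small $\eta$, at least a $c_1\theta^2/2$ fraction of pairs are therefore both large and typical.

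Consider a good block whose pair $(k,k')$ is large. In Lemma 2(1), largeness excludes the zero matrix. Hence there are $t\in\mathbb R$ and valid $\sigma,\sigma'$ such that

$$\Delta(p,p')=t\big(p(\sigma)p'(\sigma)-p(\sigma')p'(\sigma')\big)+O(\eta^2\theta) \tag{4}$$

for all monomials $p,p'$ of the block. Taking $p=z_k$ and $p'=z_{k'}$ shows that $2|t|\ge2\theta/5$ and that $\sigma,\sigma'$ differ at exactly one of $k,k'$. Define

$$V=\{l\in\mathcal D:|\Delta(1,z_l)|\ge\theta/5\}.$$

By (4), a data variable $l$ of this block lies in $V$ if and only if $\sigma_l\ne\sigma'_l$. Every large typical pair thus has a member in $V$, so $|V|\ge c_1\theta^2|\mathcal D|/4$.

Now fix one large typical pair, and let $k_0$ be its member in $V$. In each good block with this pair, label the two assignments so that $\sigma_{k_0}=1$ and $\sigma'_{k_0}=-1$. For every variable $l$ of the block, (4) gives, up to errors $O(\eta^2\theta)$,

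$$\Delta(1,z_{k_0})=2t,\qquad\Delta(z_{k_0},z_l)=t(\sigma_l+\sigma'_l),\qquad\Delta(1,z_l)=t(\sigma_l-\sigma'_l).$$

The left sides do not depend on the block. Define two global assignments by

$$\pi^\pm_l=\operatorname{sign}\operatorname{Re}\frac{\Delta(z_{k_0},z_l)\pm\Delta(1,z_l)}{\Delta(1,z_{k_0})},$$

breaking ties arbitrarily. On every good block with the fixed pair, $\pi^+$ agrees with $\sigma$ and $\pi^-$ agrees with $\sigma'$. Each therefore violates at most an $\eta\theta^2$ fraction of the constraints.

On the other hand, $\pi^+$ and $\pi^-$ differ at every $l\in V$ whose equality constraint forms a good block with the fixed pair. Such $l$ make up at least a $(c_1/4-2\eta)\theta^2$ fraction of $\mathcal D$. For small $\eta$, this contradicts Condition 1. ∎

## 3 Phase retrieval with noisy intensities

Fix $\gamma\in(0,1)$ and set $J=3\lceil10/\gamma\rceil$. Let $K$ be an integer, sufficiently large in terms of $\gamma$, and put $W=2^{-K}$. These parameters are constants. Let $\varphi$ be a 3-CNF formula with at most one satisfying assignment.

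We build a phase retrieval problem from $\varphi$. We then verify stability, bound the measurement error, and show that any useful initial point solves $\varphi$.

### 3.1 Construction

We need the following standard facts on random matrices, proved in Appendix A.2.

**Lemma 3.** *Let $g_1,\dots,g_h\in\mathbb F^N$ have independent entries uniform on $\Gamma\cup\{0\}$, where $h\ge CN$. With probability at least $1-Ce^{-ch}$,*

$$\operatorname{avg}_l|g_l^*u|^2\le C\|u\|^2,\qquad\operatorname{avg}_l|g_l^*u|\ge c\|u\|,\qquad\operatorname{avg}_l|g_l^*Dg_l|\ge c\|D\|_F \tag{5}$$

*for all $u\in\mathbb F^N$ and all Hermitian $D\in\mathbb F^{N\times N}$ of rank at most two.*

For real $g_l$, the first two inequalities extend to complex $u$ by taking real and imaginary parts. If two lists $(g_l)$ and $(g'_{l'})$ satisfy the second inequality, then every matrix $D$ of rank at most two satisfies

$$\operatorname{avg}_{l,l'}|g_l^*Dg'_{l'}|\ge c\operatorname{avg}_{l'}\|Dg'_{l'}\|\ge c\|D\|_F. \tag{6}$$

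For the last step, project onto a top left singular vector of $D$ and apply the second inequality again.

Our spaces have norms of the form $|u|^2=\sum_S\omega_S|u_S|^2$. We apply Lemma 3 in the coordinates $d_Su_S$, where $d_S$ is a power of two with $\omega_S\le d_S^2\le4\omega_S$. This changes only the constants. We call the resulting list of functionals $u\mapsto g_l(u)$ a *sketch*.

We now define spaces $H_0,\dots,H_J$ and, for a satisfying assignment $w$ of $\varphi$, real vectors $x_j(w)\in H_j$. The reduction constructs the spaces and the circuits that compute $x_j(w)$ from $w$. It does not know $w$.

**Level zero.** Let $x_0(w)\in\{\pm1\}^{n_0}$ encode $w$ in a binary code of polynomial length. We choose a code that is encodable, and list decodable from agreement $\frac12+2^{-10}\gamma^2$, in polynomial time [13]. Let $H_0=\mathbb F^{n_0}$ with $|u|^2=\operatorname{avg}_k|u_k|^2$.

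**Level $j\ge1$.** Draw a fresh real sketch $g_{j,1},\dots,g_{j,h_j}$ of $H_{j-1}$, with $h_j=C(\dim H_{j-1}+J)$. Put

$$t_{j,l}(w)=g_{j,l}(x_{j-1}(w))/K .$$

Choose an even integer $R_j$ such that these numbers are multiples of $2/R_j$. Encode $t_{j,l}$ by a group of $R_j$ signs, as follows.

- If $|t_{j,l}|\le1$, the first $R_j(1+t_{j,l})/2$ signs are $+1$ and the rest are $-1$. Their average is $t_{j,l}$.
- Otherwise the group *overflows*, and all its signs equal $\operatorname{sign}t_{j,l}$.

Let $\Phi_j$ be the circuit whose inputs are $w$ and $h_jR_j$ designated signs. It accepts when $w$ satisfies $\varphi$ and the signs are those just described. It accepts at most one input, and $h_j$ exceeds the length of $w$, so its system satisfies Condition 1. Let $H_j$ be the space of this system, and denote its data variables by $z_{l,r}$, for $l\le h_j$ and $r\le R_j$.

Lemma 1 extends the accepted input to an assignment satisfying the system. Define $x_j(w)$ to be evaluation at this assignment, with one change: in each overflowing group, replace every coordinate $x_j(z_{l,r})$ by $t_{j,l}$.

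By induction, the coordinates of $x_j$ are multiples of $1/R_j$, where $R_0=1$. The numbers $d_S$ are powers of two of at least inverse polynomial size. Hence $R_j$ can be chosen of polynomial size without knowing $w$. Each level has size polynomial in that of the previous one, and $J$ is constant, so the construction takes polynomial time.

**Padding.** Let $M_0\ge\dim H_J$ be a polynomially bounded common multiple of $n_0$ and the lengths of the $J$ lists of local measurements. Append $M_0$ coordinates of unit weight to $H_J$. The vector $x_J(w)$ vanishes on them, and local measurements ignore them. Their only purpose is to make $m=O(n)$.

**The signal space.** Let $E$ consist of all $u=(u_0,\dots,u_J)$, with $u_j\in H_j$, such that

$$\operatorname{avg}_r u_j(z_{l,r})=\frac1K\,g_{j,l}(u_{j-1})\qquad\text{for all }1\le j\le J,\ l\le h_j. \tag{7}$$

Give $E$ the norm $\|u\|_E^2=\sum_jW^{2j}|u_j|^2$. If $w$ satisfies $\varphi$, then $x_\star=(x_0(w),\dots,x_J(w))$ belongs to $E$.

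**The measurements.** Draw a final sketch $g_1,\dots,g_M$ of $H_J$ over $\mathbb F$, where $M$ is a large numerical multiple of $M_0$. We use the following $J+2$ families of linear functionals on $E$, each repeated uniformly to have $M$ members.

| Family | Functional | Reported intensity |
|---|---|---|
| level $0$ | a coordinate of $u_0$ | $1$ |
| level $j$, for $1\le j\le J$ | $W^ja(u_j)$, with $a$ a local measurement | $W^{2j}$ |
| dense | $W^Jg_l(u_J)$ | $0$ |

Thus $m=(J+2)M$ and $n=\dim E\ge M_0$. With probability at least $0.99$, all the sketches satisfy (5). We assume this from now on.

Let $Q(u)$ be the average squared magnitude of the $m$ functionals at $u$. Then

$$c\|u\|_E^2\le(J+2)Q(u)\le C\|u\|_E^2 . \tag{8}$$

By Gram–Schmidt and rational rescaling, compute a $Q$-orthogonal basis of $E$ on whose elements $Q$ takes values in $[1-\gamma/4,1]$. Let $A$ be the matrix of the functionals in this basis, and let $b$ list the reported intensities. Then

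$$(1-\gamma/4)I\preceq\tfrac1mA^*A\preceq I. \tag{9}$$

### 3.2 Stability

**Proposition 2.** *The matrix $A$ is $W^{J+11}$-stable.*

*Proof.* By (3), (5) and (7), every $u\in E$ satisfies

$$|u_{j-1}|\le CK\operatorname{avg}_{l,r}|u_j(z_{l,r})|\le CK|u_j|. \tag{10}$$

Let $x,y\in E$, scaled so that $\Delta=xx^*-yy^*$ has Frobenius norm one with respect to $\|\cdot\|_E$. Put

$$\Delta_{ij}=x_ix_j^*-y_iy_j^*,\qquad N_{ij}=W^{i+j}\|\Delta_{ij}\|_F .$$

Then $N_{ij}=N_{ji}$ and $\sum_{i,j}N_{ij}^2=1$.

For $v\in H_j$, the vector $(\Delta_{ij}v)_i$ is a linear combination of $x$ and $y$, so it lies in $E$. Apply (10) to it and sum over an orthonormal basis of $H_j$. This gives

$$N_{i+1,j}\ge\nu N_{ij},\qquad\text{where }\nu=\frac{W}{CK}. \tag{11}$$

Some $N_{ij}$ with $i\le j$ is at least $1/(J+1)$. By (11),

$$P:=\max_sN_{ss}\ge\frac{\nu^J}{J+1}. \tag{12}$$

Let $s$ attain this maximum. If $s=J$, the last inequality in (5) shows that the dense family has average intensity difference at least $cP$.

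Suppose instead that $s<J$. Maximality gives

$$\|\Delta_{s+1,s+1}\|_F\le\rho:=W^{-2}\|\Delta_{ss}\|_F .$$

Next, average within the groups of data variables at level $s+1$ and use (7) and (6). We obtain

$$\operatorname{avg}_{k,k'}|\Delta_{s+1,s+1}(z_k,z_{k'})|\ge\frac{c}{K^2}\|\Delta_{ss}\|_F=\theta\rho,\qquad\text{where }\theta=\frac{cW^2}{K^2}.$$

Proposition 1 therefore applies to $\Delta_{s+1,s+1}/\rho$. If $s+1=J$, we first discard the padding, which can only decrease the Frobenius norm. The family at level $s+1$ thus has average intensity difference at least

$$W^{2s+2}\cdot c\theta^5\rho=c\theta^5P.$$

In either case, (12) shows that the average over all $m$ measurements is at least $c_JW^{J+10}K^{-J-10}$. By (8) and (9), passing to the coordinates of $A$ and to the nuclear norm changes only $c_J$. Since $W=2^{-K}$, the resulting bound exceeds $W^{J+11}$ for large $K$. ∎

### 3.3 Measurement error

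**Proposition 3.** *If $\varphi$ is satisfiable, then with probability at least $0.98$ the sketches satisfy (5), $|x_j(w)|\le2$ for all $j$, and*

$$f(x_\star)\le CW^{2J}.$$

*On the same event, $x_\star$ satisfies at least $(1-\gamma)m$ of the equalities exactly. If $\varphi$ is unsatisfiable, then $f(y)\ge cW^2/J$ for every $y$.*

*Proof.* Suppose $w$ satisfies $\varphi$. Define

$$o_j=\operatorname{avg}_l\,t_{j,l}^2\,\mathbf 1\{|t_{j,l}|>1\}.$$

The sketch drawn at level $j$ is independent of $x_{j-1}(w)$. If $|x_{j-1}(w)|\le2$, Hoeffding's inequality bounds the conditional expectation of $o_j$ by $Ce^{-cK^2}$. For large $K$, Markov's inequality then gives $o_j\le W^{4J}$ with conditional probability at least $1-1/(100J)$.

On this event, (3) shows that $x_j(w)$ is within $CW^{2J}$ of the unmodified evaluation vector, which has norm one. In particular $|x_j(w)|\le2$. By induction, these bounds hold at all levels with probability at least $0.99$.

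The evaluation vector satisfies its local equalities exactly. By Cauchy–Schwarz, each local family therefore has average error at most $CW^{2J}$. The dense family has average error

$$W^{2J}\operatorname{avg}_l|g_l(x_J(w))|^2\le CW^{2J}.$$

An equality can fail only if it belongs to the dense family or its block contains a data variable from an overflowing group. These form a fraction at most $1/(J+2)+3W^{4J}\le\gamma$ of the measurements.

Now suppose $\varphi$ is unsatisfiable, and let $y\in E$. Define an assignment to the system at level one by

$$\pi_k=\operatorname{sign}\operatorname{Re}\big(y_1(z_k)\overline{y_1(1)}\big).$$

Suppose a block has $\mathbb E_\xi\big||a(y_1)|^2-1\big|$ below a small numerical constant. By Lemma 2(2), $\pi$ agrees on that block with a valid assignment. By Lemma 1, however, $\pi$ violates a constant fraction of the constraints. The family at level one thus has average error at least $cW^2$. ∎

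### 3.4 Initialization

Nearly all the weight of $x_\star$ lies at level zero, so even a crude initial point reveals $w$.

**Proposition 4.** *Let $\varphi$ be satisfiable and let the event of Proposition 3 hold. From any $y\in\mathbb F^n$ having correlation at least $\gamma$ with $x_\star$, one can find $w$ in randomized polynomial time.*

*Proof.* By (9), the correlation of $y$ and $x_\star$ in the inner product defined by $Q$ is at least $3\gamma/4$. Level zero contributes $1$ to $(J+2)Q(x_\star)$, and all other families together contribute at most $CW^2$. Also $|y_0|^2\le(J+2)Q(y)$. For small $W$, it follows that $y_0\neq0$ and that $y_0$ has correlation at least $\gamma/2$ with $x_0(w)$.

Put $\delta=\gamma/8$. After rescaling, one of the four vectors $v\in\{\pm\operatorname{Re}y_0,\pm\operatorname{Im}y_0\}$ satisfies

$$\operatorname{avg}_kv_k^2\le1,\qquad\operatorname{avg}_kv_k\,x_0(w)_k\ge\delta .$$

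Clipping $v$ to $[-2/\delta,2/\delta]$ lowers the second average by at most $\delta/2$. Draw independent signs whose means are $\delta/2$ times the clipped entries. Their expected agreement with $x_0(w)$ is at least $\frac12+\delta^2/8$. With probability at least $\delta^2/8$, the agreement is therefore at least

$$\tfrac12+\delta^2/16=\tfrac12+2^{-10}\gamma^2.$$

We list decode and test each candidate in $\varphi$. Repeating this for all four choices of $v$, with $O(\delta^{-2})$ trials each, finds $w$ with probability at least $0.9$. ∎

### 3.5 Summary and hardness guarantees

**Theorem 1.** *Let $\mathbb F\in\{\mathbb R,\mathbb C\}$ and $\gamma\in(0,1)$. There are $\lambda_\gamma>0$ and $C_\gamma<\infty$ with the following property. For every fixed $\lambda\in(0,\lambda_\gamma)$, there is a randomized polynomial-time map from 3-CNF formulas $\varphi$ to pairs $(A,b)$ whose entries have rational real and imaginary parts. If $\varphi$ has at most one satisfying assignment, then with probability at least $0.9$ the following hold.*

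1. *The matrix $A\in\mathbb F^{m\times n}$ is $\lambda$-stable, $m\le C_\gamma n$, and $\frac12I\preceq\frac1mA^*A\preceq I$.*
2. *If $\varphi$ is satisfiable, there is a vector $x_\star$ with $0<\|x_\star\|\le1$ that satisfies at least $(1-\gamma)m$ equalities exactly and has*
$$f(x_\star)\le\lambda^{2-\gamma}\|x_\star\|^2 .$$
*Any vector having correlation at least $\gamma$ with $x_\star$ yields the satisfying assignment in randomized polynomial time.*
3. *If $\varphi$ is unsatisfiable, then $f(y)\ge\lambda^\gamma$ for every $y$.*

*Proof.* Choose $W=2^{-K}$ so that $(W/2)^{J+11}<\lambda\le W^{J+11}$. Part 1 follows from (9) and Proposition 2.

For the other parts, note that $\|x_\star\|^2$ lies between $1/(J+2)$ and $2/(J+2)$. Since $J\ge30/\gamma$,

$$\frac{2J}{J+11}>2-\gamma\qquad\text{and}\qquad\frac2{J+11}<\gamma .$$

For small $\lambda$, these strict inequalities absorb the constants in Proposition 3. Proposition 4 completes the proof. ∎

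Valiant and Vazirani [22] show that a randomized polynomial-time algorithm for formulas with at most one satisfying assignment implies $\mathrm{NP}=\mathrm{RP}$. We obtain the following consequences.

**Corollary 1.** *Assume $\mathrm{NP}\ne\mathrm{RP}$, and fix $\gamma$ and $\lambda$ as in Theorem 1. On matrices satisfying part 1 of the theorem, no randomized polynomial-time algorithm can do either of the following with probability $2/3$.*

1. *Find a vector having correlation at least $\gamma$ with $x_\star$, given data with $f(x_\star)\le\lambda^{2-\gamma}\|x_\star\|^2$.*
2. *Approximate $\min f$ within a factor smaller than $\lambda^{-(2-2\gamma)}$.*

In terms of the condition number $\kappa=1/\lambda$, exact minimization amplifies noise by at most $2\kappa$. By Corollary 1, no efficient method guarantees amplification $O(\kappa^\alpha)$ on all stable matrices for any $\alpha<2$.

## 4 Phase retrieval with noisy amplitudes

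The other common notion of conditioning [25] concerns the map $x\mapsto|Ax|$ in Euclidean norm. Write $\operatorname{dist}(x,y)=\min_{|\zeta|=1}\|x-\zeta y\|$, where $\zeta\in\mathbb F$. The matrix of Section 3 has amplitude error of order $W^J$, which is too large for this model. We reduce it by weakening the dense measurements and adding them to functionals of known magnitude.

**Theorem 2.** *Assume $\mathrm{NP}\ne\mathrm{RP}$. Fix $\mathbb F$, $\gamma\in(0,1/3)$ and a sufficiently small $\lambda>0$. Consider pairs $(A,\psi)$ such that $\frac12I\preceq\frac1mA^*A\preceq I$,*

$$\frac1{\sqrt m}\big\||Ax|-|Ay|\big\|\ge\lambda\operatorname{dist}(x,y)\quad\text{for all }x,y,$$

*and, for some $x_\star\ne0$,*

$$\frac1{\sqrt m}\big\||Ax_\star|-\psi\big\|\le\lambda^{4/3-\gamma}\|x_\star\| .$$

*No randomized polynomial-time algorithm finds, with probability $2/3$ on all such inputs, a vector having correlation at least $\gamma$ with $x_\star$.*

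For $\mathbb F=\mathbb R$, this is also a lower bound for symmetric mixed linear regression, in which $\psi_i=\pm\langle a_i,x_\star\rangle+\text{error}$.

*Proof.* Use the construction of Section 3.1 without padding, and put $\eta=W^{J/3}$. Keep the families at levels $0,\dots,J$, with reported amplitudes $W^j$. Multiply the dense family by $\eta$. For each $1\le j\le J$, add the family

$$u\mapsto W^ju_j(z_k)+\zeta\eta W^Jg_l(u_J), \tag{13}$$

where $k$ ranges over the data variables of level $j$, $l\le M$ and $\zeta\in\Gamma$. Its reported amplitude is $W^j$. Repeat the families to equal size and choose coordinates as before. The bounds (8) and (9) and Proposition 4 continue to hold, with $2J+2$ families in place of $J+2$.

By the proof of Proposition 3, the root mean square amplitude error is at most

$$C(W^{2J}+\eta W^J)\le CW^{4J/3}. \tag{14}$$

We claim that $A$ is still $W^{J+11}$-stable in the sense of (1). In the proof of Proposition 2, only the case $s=J$ changes. In that case, choose $i\le j$ with $N_{ij}\ge1/(J+1)$. By maximality and (11),

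$$N_{JJ}\ge N_{jj}\ge c_J\nu^j,\qquad N_{iJ}\ge c_J\nu^{J-j}.$$

The dense family has average intensity difference at least $c\eta^2N_{JJ}$. If $i=J$, this is at least $c_J\eta^2$, which suffices.

If $i<J$, consider also the family (13) at level $i+1$. Averaging over $\zeta$ bounds its absolute intensity difference below by a constant multiple of the modulus of the cross term. By (7) and (6), its average difference is at least $c\eta\nu N_{iJ}$. The product of our two lower bounds is at least

$$c_J\eta^3\nu^{J+1}=c_JW^J\nu^{J+1}.$$

One of them is therefore at least $W^{J+1}$ for large $K$. This proves the claim.

Finally, Cauchy–Schwarz and the operator norm bound give

$$\frac1m\big\||Ax|^2-|Ay|^2\big\|_1\le(\|x\|+\|y\|)\,\frac1{\sqrt m}\big\||Ax|-|Ay|\big\|,$$

while

$$\|xx^*-yy^*\|_*=\operatorname{dist}(x,y)\sqrt{\|x\|^2+\|y\|^2+2|\langle x,y\rangle|}\ge\operatorname{dist}(x,y)\,\frac{\|x\|+\|y\|}{\sqrt2}.$$

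The amplitude map thus has lower Lipschitz constant at least $W^{J+11}/\sqrt2$. Take the smallest $W=2^{-K}$ for which this is at least $\lambda$. Since $\frac{4J}{3(J+11)}>\frac43-\gamma$, the bound (14) gives the stated error for small $\lambda$. Proposition 4 and [22] finish the proof. ∎

## Appendix A: Technical results

Both proofs use one identity. Let the $\xi_\sigma$ be independent, each uniform on $\Gamma$ or on $\Gamma\cup\{0\}$, and put $\mu_\sigma=\mathbb E|\xi_\sigma|^2\ge2/3$. For a Hermitian matrix $D$ over $\mathbb F$, expanding the square gives

$$\operatorname{Var}(\xi^*D\xi)=\sum_\sigma\operatorname{Var}(|\xi_\sigma|^2)D_{\sigma\sigma}^2+\beta\sum_{\sigma\ne\sigma'}\mu_\sigma\mu_{\sigma'}|D_{\sigma\sigma'}|^2, \tag{15}$$

where $\beta=2$ over $\mathbb R$ and $\beta=1$ over $\mathbb C$.

### A.1 Proof of Lemma 2

Suppose $\mathbb E|\xi^*D\xi-s|\le\delta$ for a real number $s$. The vector $\xi$ is uniform on a set of bounded size, so $\mathbb E(\xi^*D\xi-s)^2\le C\delta^2$. By (15), the off-diagonal entries of $D$ and its diagonal entries at invalid assignments are $O(\delta)$. Hence $D$ is within $C\delta$ of a diagonal matrix $D'$ supported on valid assignments. Comparing means gives $|\operatorname{tr}D'-s|\le C\delta$.

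In part 1, $s=0$ and $D$ has at most one positive and one negative eigenvalue. By Weyl's inequality, $D'$ has at most one entry above $C\delta$ and at most one below $-C\delta$. The trace bound gives the claim.

In part 2, $s=1$ and $D$ is positive semidefinite of rank at most one. All but one of the entries of $D'$ are then $O(\delta)$, and the remaining entry is $1+O(\delta)$. ∎

### A.2 Proof of Lemma 3

The first inequality is the usual operator norm bound for a matrix with independent bounded centered entries [23].

For the third, fix a Hermitian $D$ of rank at most two with $\|D\|_F=1$, and let $Z=g_1^*Dg_1$. By (15), $\mathbb EZ^2\ge c$. Writing $D$ in an eigenbasis and using subgaussian moment bounds gives $\mathbb EZ^4\le C$. The Paley–Zygmund inequality yields $\mathbb P(|Z|\ge c)\ge c$. By Hoeffding's inequality, $\operatorname{avg}_l|g_l^*Dg_l|\ge c$ except with probability $e^{-ch}$.

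When the first inequality holds, this average is $C$-Lipschitz in $D$ for the nuclear norm. The set of such $D$ has a net of any fixed radius with $e^{O(N)}$ elements [3]. A union bound proves the third inequality for $h\ge CN$. The same argument, applied to $g_1^*u$ and a net of the unit sphere [24], proves the second. ∎
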